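# Relaxing the I.I.D. Assumption under Bandit Feedback: The Limits of a Fixed Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under full information, a well-chosen regularizer adapts to every level of Bilodeau, Negrea and Roy's spectrum between I.I.D. and adversarial data. We show that this fails under bandit feedback. Consider follow-the-regularized-leader (FTRL) on $N$ arms with importance-weighted loss estimates, any nonconstant continuous convex regularizer, and any deterministic, horizon-free, nonincreasing learning rate.

Suppose its pseudo-regret has the optimal order at both ends of the spectrum. Then, for large $N$, an adaptive adversary limited to two effective arms and a constant gap forces pseudo-regret $\Omega(\sqrt{NT})$ at infinitely many horizons $T$. The minimax rate there is $\Theta(\sqrt T)$. This applies to importance-weighted Tsallis-INF.

With no assumption on the two ends, every algorithm of this form misses the minimax regret somewhere by a factor $\Omega((N/\log N)^{1/3})$. The obstruction lies exactly at logarithmic regret. If any unbounded factor is conceded at the stochastic end, one regularizer has the optimal order, for large $T$, in every setting with at least two effective arms.

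## 1. Background

### A Simple Example

Each day a courier takes one of $N$ routes and learns the travel time of that route only. Traffic need not be I.I.D., and it may react to the courier's past choices. However, under every possible traffic pattern, one of two particular routes beats the other $N-2$ by a fixed margin. The courier does not know which two.

In the long run this should be a two-route problem. Can a suitable regularizer discover that?

### Sequential Prediction with Bandit Feedback

In each round $t=1,2,\dots$:

- The environment draws losses $\ell(t)\in[0,1]^N$ from a law $\mu_t$, which may depend on all past losses and plays.
- The player forms weights $w(t)$ from its past observations and draws an arm $I(t)\sim w(t)$, independently of $\ell(t)$ given the past.
- The player incurs and observes only $\ell_{I(t)}(t)$.

### Measuring Performance

We use the pseudo-regret
$$\bar R(T)=\max_{i\in[N]}\mathbb E\sum_{t\le T}\big(\ell_{I(t)}(t)-\ell_i(t)\big).$$
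With the maximum inside the expectation, logarithmic stochastic regret is already incompatible with $\tilde O(\sqrt T)$ regret against adaptive adversaries [AC16]. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants.

### Between Stochastic and Adversarial

Bilodeau, Negrea and Roy [BNR20] index intermediate environments by the number $N_0$ of experts that can be best in expectation. Under full information, they show that Hedge is optimal at both ends and suboptimal in between. Their remedy is root-entropic regularization, combined with Hedge. Negrea et al. [NBCOR21] later showed that a single regularizer suffices.

For bandits, a single regularizer also handles both ends: this is Tsallis-INF [ZS21]. It adapts to some intermediate structure as well. In self-play in zero-sum games, its $\sqrt T$ term depends on the equilibrium supports rather than on the number of arms [ILTW25]. One might therefore expect Tsallis-INF, or some other regularizer, to adapt to $N_0$.

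### Overview

We prove that no fixed regularizer does so while remaining optimal at both ends, if it uses importance-weighted estimates and a deterministic nonincreasing learning rate. We know of no earlier lower bound of this kind.

The reason is that logarithmic regret permits very few samples of each bad arm. One sample can then push an arm's estimated loss far above its true loss. The adversary makes that arm the good one. While the player overlooks it, the ineffective arms can be made to behave like an unconstrained bandit problem.

## 2. Relaxing the I.I.D. Assumption

### Constraints and Their Characterizing Quantities

The definitions follow [BNR20]. A *constraint* is a convex set $\mathcal D$ of laws on $[0,1]^N$, and the environment must choose $\mu_t\in\mathcal D$ in every round. Write $\mu\ell_i$ for the mean loss of arm $i$ under $\mu$.

An arm is *effective* if it minimizes $\mu\ell_i$ for some $\mu\in\mathcal D$. The *gap* of $\mathcal D$ is the infimum of $\mu\ell_i-\min_j\mu\ell_j$ over $\mu\in\mathcal D$ and ineffective arms $i$.

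For $N_0\in[N]$ and $\Delta_0\in(0,1/4]$, let $\mathcal R(T;N_0,\Delta_0)$ be an algorithm's worst pseudo-regret over constraints with at most $N_0$ effective arms and gap at least $\Delta_0$. The case $N_0=N$ is the adversarial setting, written $\mathcal R(T;N)$. Let $\mathcal R^*$ be the infimum over all algorithms that know $T,N_0,\Delta_0$.

An algorithm is *adaptively minimax optimal* if there is one constant that bounds $\mathcal R/\mathcal R^*$ in every setting $(N,N_0,\Delta_0)$, once $T$ is large enough for that setting.

### Target Rates

Tsallis-INF attains
$$\mathcal R(T;1,\Delta_0)\lesssim \frac{N\log(eT)}{\Delta_0},\qquad \mathcal R(T;N)\lesssim\sqrt{NT}. \tag{1}$$
In between,
$$\mathcal R^*(T;N_0,\Delta_0)\asymp\sqrt{N_0T}\quad\text{for } N_0\ge2 \text{ and } T\ge \mathrm{poly}(N/\Delta_0). \tag{2}$$
Theorem 2 below yields (1) and the upper bound in (2). The lower bound in (2) is the $\Omega(\sqrt{N_0T})$ bound of [ACFS02] for $N_0\ge2$ arms and $T\ge N_0$: halve those losses and give all other arms loss 1.

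## 3. Performance of FTRL

### The Algorithms

Define the importance-weighted estimates
$$\hat\ell_i(t)=\frac{\ell_i(t)\,\mathbb I[I(t)=i]}{w_i(t)},\qquad \hat L(t)=\sum_{s\le t}\hat\ell(s),$$
with $0/0=0$. A *fixed-regularizer FTRL algorithm* plays
$$w(t)\in\operatorname*{arg\,min}_{w\in\mathtt{simp}([N])}\ \langle w,\hat L(t-1)\rangle+\beta(t)\psi(w).$$
Here $\psi$ is continuous, convex and nonconstant on the simplex. The inverse learning rates $0<\beta(1)\le\beta(2)\le\cdots$ are deterministic and do not depend on the horizon. Ties are broken by a fixed measurable rule.

Both $\psi$ and $\beta$ may depend on $N$. We assume no symmetry, separability or smoothness. The class contains the Shannon, Tsallis and root-entropic regularizers.

Label the arms so that $\psi$ is maximized at the vertex $e_1$, and set
$$h=\frac{\max\psi-\psi}{\max\psi-\min\psi}\in[0,1].$$
Fix $\delta\in(0,1/2]$ such that $h(w)\le1/N$ whenever $w_1\ge1-\delta$. Continuity guarantees that such a $\delta$ exists. It affects only how large the horizon must be. For Tsallis-INF with $N\ge4$, one can take $\delta=1/(4N^2)$.

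### Main Result

**Theorem 1.** *There are absolute constants $K,c>0$ with the following property. Let $C\ge1$, let $N\ge KC^2$, and let $T_0\ge(N/\delta)^K$ be an integer. Suppose a fixed-regularizer FTRL algorithm satisfies*
$$\mathcal R(t;1,\tfrac14)\le CN\log t\quad\text{and}\quad \mathcal R(t;N)\le C\sqrt{Nt}\qquad\text{for all }t\in[T_0,T_0^2].$$
*Then, for some $T\in[T_0,T_0^2]$,*
$$\mathcal R\Big(T;\,2,\,\frac{c}{C^3}\Big)\ \ge\ c\sqrt{\frac{NT}{C\log(eC)}}.$$

By (1), Tsallis-INF meets the hypotheses with an absolute $C$. So for large $N$, two effective arms and a constant gap can be as hard for it, up to a constant factor, as an unconstrained adversary.

**Corollary 1.** *There is an absolute $K'$ with the following property. Take any $N\ge4$, any fixed-regularizer FTRL algorithm, and any integer $T_0\ge(N/\delta)^{K'}$. At some $T\in[T_0,T_0^2]$,*
$$\mathcal R/\mathcal R^*\gtrsim (N/\log N)^{1/3}$$
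*in one of three settings: $(N_0,\Delta_0)=(1,1/4)$, $(N_0,\Delta_0)=(2,1/N)$, or $N_0=N$. In particular, no such algorithm is adaptively minimax optimal.*

## 4. Improved Regularizers and Bounds

### Can a Regularizer Do Better in Between?

It can, if it samples very unlikely arms slightly more often than Tsallis-INF does. Fix $a_1\ge a_2\ge\cdots\ge0$ with $\sum_k a_k\le1/N$, and define the hybrid regularizer $\psi(w)=-\sum_if(w_i)$, where
$$f(r)=4(\sqrt r-r)+\sum_{k\ge1}\big(\min\{\sqrt r,a_k\}-a_kr\big).$$

**Theorem 2.** *FTRL with this regularizer and $\beta(t)=\sqrt t$ satisfies:*

- *(a) $\mathcal R(T;N)\lesssim\sqrt{NT}$.*
- *(b) $\mathcal R(T;1,\Delta_0)\lesssim k^2N\log(eT)/\Delta_0$ for every $k\ge1$ with $\sum_{j>k}a_j\le1/(N\sqrt T)$.*
- *(c) If $k=\lceil14N^2/\Delta_0^2\rceil$, $a_k>0$ and $T\ge(k/a_k)^2$, then $\mathcal R(T;N_0,\Delta_0)\lesssim\sqrt{N_0T}$.*

The choice $a_k=0$ is Tsallis-INF and gives (1). The choice $a_k=1/(2Nk^2)$ gives the upper bound in (2).

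Now take any $\varphi(T)\to\infty$. Choose increasing integers $t_k\ge1$ such that $\varphi(T)\ge k^2$ for all $T\ge t_k$, and set $a_k=2^{-k}/(N\sqrt{t_k})$. For large $T$, the resulting regularizer is minimax optimal up to an absolute constant in every setting with $N_0\ge2$. When $N_0=1$, its pseudo-regret is $\lesssim\varphi(T)N\log T/\Delta_0$ for large $T$.

Thus the $\log t$ in Theorem 1 cannot be replaced by any function of larger order.

## 5. Proof Details

Sections 5.1–5.6 prove Theorem 1. We absorb the range of $\psi$ into $\beta$, so that $w(t)$ maximizes $\beta(t)h(w)-\langle w,\hat L(t-1)\rangle$. The conditional mean of $\hat\ell_i(t)$ is at most that of $\ell_i(t)$, with equality if $w_i(t)>0$. Constants are not optimized.

### 5.1 A Potential That Never Decreases

Define
$$F(t)=\max_w\{\beta(t+1)h(w)-\langle w,\hat L(t)\rangle\},\qquad \Pi(t)=\beta(t+1)\,h(w(t+1)),$$
$$Y_i(t)=\hat L_i(t)+F(t),\qquad S(t)=F(t)+\sum_{s\le t}\ell_{I(s)}(s).$$
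Here $Y_i$ measures how far behind arm $i$ appears, and $\Pi$ is the current regularization bonus. We will force the potential $S$ to grow and then convert that growth into regret. Its monotonicity is the observation behind best-case lower bounds for FTRL [GM16; GMM21].

**Lemma 1.**

- *(a) $0\le Y_i(t)\le\hat L_i(t)+\beta(t+1)$.*
- *(b) $\langle w(t+1),Y(t)\rangle=\Pi(t)\le\beta(t+1)$.*
- *(c) $S$ is nondecreasing.*
- *(d) $Y_i(t)-Y_i(t-1)=\hat\ell_i(t)-\ell_{I(t)}(t)+S(t)-S(t-1)$.*

*Proof.* For the lower bound in (a), evaluate the objective at $e_i$. For the upper bound, use $h\le1$ and $\hat L\ge0$. Part (b) holds because $w(t+1)$ attains $F(t)$. Evaluating the objective at $w(t)$ gives
$$F(t)\ge F(t-1)-\langle w(t),\hat\ell(t)\rangle=F(t-1)-\ell_{I(t)}(t),$$
which is (c). Part (d) follows from the definitions. ∎

### 5.2 Choosing the Horizon

**Lemma 2.** *For $T_0\le t\le T_0^2/2$, we have $\beta(t)\le6C\sqrt{Nt}$.*

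*Proof.* Use zero losses for $t$ rounds, followed by $(0,1,\dots,1)$ for $t$ rounds. Let $\alpha(s)$ count plays of arms other than 1 in rounds $(t,s]$. By hypothesis, $\mathbb E\alpha(2t)\le C\sqrt{2Nt}$.

Put $G(s)=F(s)/\beta(s+1)$, so that $G(t)=1$. Since $\hat L\ge0$ and $\beta$ is nondecreasing, evaluating at $w(s)$ gives $G(s)\ge G(s-1)-\ell_{I(s)}(s)/\beta(t)$ for $s>t$. Hence
$$h(w(s+1))\ge G(s)\ge1-\alpha(s)/\beta(t).$$
While $\alpha(s)<\beta(t)/2$, this forces $1-w_1(s+1)>\delta$.

Suppose $\beta(t)>4\mathbb E\alpha(2t)$. By Markov's inequality, $\alpha(2t)<\beta(t)/2$ with probability at least $1/2$. Then $\mathbb E\alpha(2t)\ge\delta t/2>C\sqrt{2Nt}$, a contradiction. ∎

Let $r(t)$ be the pseudo-regret on the constant loss vector
$$\ell^\circ=(\tfrac12,1,\dots,1).$$
It is nondecreasing and at most $\mathcal R(t;1,1/4)$. As in [AC16], a pigeonhole argument finds a window with little exploration.

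**Lemma 3.** *There are $A$ with $1\le A\lesssim C\log(eC)$ and an integer $n$ such that $T=10^{10}n$ lies in $[T_0,T_0^2/2]$ and:*

- *(i) $r(T)-r(n)\le AN$;*
- *(ii) either $\beta(10^8n)\ge2\beta(10^7n)$, or $\beta(10^7n)\le10^{-5}\sqrt{Nn/A}$.*

*Proof.* Let $\lambda=\lceil K_1\log(eC)\rceil$ for a large absolute $K_1\ge10$, and let $A=30C\lambda$. For large $K$, the interval $[T_0,T_0^2]$ contains at least $\log_{10}(T_0)/(6\lambda)$ consecutive blocks $[s,10^{3\lambda}s]$ with integer $s$. Since $r(T_0^2)\le2CN\log T_0$, on one of these blocks $r$ grows by at most $AN$.

In that block, each candidate $n=10^is$ with $0\le i\le\lambda$ satisfies (i) and the range condition. If no candidate with $i<\lambda$ satisfies the first alternative of (ii), take $n=10^\lambda s$. By Lemma 2,
$$\beta(10^7n)\le2^\lambda\beta(10^7s)\le6C\sqrt{10^7Nn}\,(2/\sqrt{10})^{\lambda}.$$
For large $K_1$, this gives the second alternative. ∎

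Fix these $A,n,T$, and set
$$B=6C\sqrt{NT},\qquad g=\frac n{4A},\qquad m=\Big\lfloor\frac N{1000}\Big\rfloor,\qquad \kappa=\Big\lfloor\frac g4\Big\rfloor,$$
$$\rho=\frac{\sqrt{m\kappa}}{16},\qquad\theta=\frac\rho8,\qquad\Delta=\frac{g\theta}{100\,TB}.$$
Lemma 2 gives $\beta(T)\le B$. Recall that $A\lesssim C^2$, $N\ge KC^2$ and $T\ge(N/\delta)^K$. For large $K$, these imply
$$8\le m\le\kappa,\quad 4AN\le n,\quad B\le\min\{N\sqrt T/2,\ \delta n\},\quad \max\{4N,1/\delta\}\le\sqrt T,$$
$$1600\sqrt T\le10^{-5}\sqrt{Nn/A}\le\theta\le\rho\le g/64. \tag{3}$$
Also, $\Delta T\le g/100$ and $\Delta\gtrsim1/(CA^{3/2})\gtrsim C^{-3}$.

### 5.3 An Overestimated Arm

**Lemma 4.** *There is an arm $j\ne1$ with the following property. Under $\ell^\circ$, with probability at least $1/3$, some time $t\le10^4n$ satisfies*
$$\max\{\hat L_1(t),\hat L_j(t)\}\le32\cdot10^4n,\qquad \#\{i\notin\{1,j\}:\hat L_i(t)\le\hat L_j(t)-g\}\ge N/3. \tag{4}$$

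*Proof.* Put $T_1=10^4n$. Let $Q$ count plays of arms other than 1 in rounds $(n,T]$. By Lemma 3(i), $\mathbb EQ\le2AN$.

*All estimates advance.* Let $E$ be the event that $\hat L_i(T_1)<64n$ for some $i\ne1$. If $t\le T_1$ and $w_1(t)\ge1/2$, Lemma 1(b) gives $Y_1(t-1)\le2B\le2n$. On $E$, since $Y_i\ge0$, this implies $\hat L_1(t-1)<66n$.

Each play of arm 1 adds at least $1/2$ to $\hat L_1$. So the expected number of rounds with $w_1(t)\ge1/2$ and $\hat L_1(t-1)<66n$ is at most $264n$. The expected number of rounds in $(n,T_1]$ with $w_1(t)<1/2$ is at most $2\mathbb EQ\le n$. On $E$, every round in $(n,T_1]$ is of one of these two types. Thus $\mathbb P(E)\le265/9999<1/32$.

*Crossing a random level.* Draw $b$ uniformly from $[32n,64n]$ and $j$ uniformly from $\{2,\dots,N\}$, independently of each other and of the game. Let $\sigma_i$ be the first time that $\hat L_i\ge b$.

Outside $E$, the times $\sigma_2,\dots,\sigma_N$ are at most $T_1$. They are distinct, because only one estimate changes per round. Hence, with probability at least $31/64$, we have $\sigma_j\le T_1$ and at least $N/3$ arms outside $\{1,j\}$ are below $b$ at time $\sigma_j$.

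By Markov's inequality, each of the following events has probability at most $1/32$:
$$\sigma_j\le n,\qquad\hat L_j(T_1)>32T_1,\qquad\hat L_1(T_1)>32T_1.$$
Finally, suppose $n<\sigma_j\le T_1$ and $\hat L_j(\sigma_j)<b+g$. Then $b\in(\hat L_j(t)-g,\hat L_j(t)]$ for some round $t\in(n,T]$ in which $j$ is played. This has probability at most
$$\frac{\mathbb EQ}{N-1}\cdot\frac g{32n}\le\frac1{32}.$$
So (4) holds at time $\sigma_j\le T_1$ with probability at least $31/64-4/32>1/3$. Some fixed $j$ does at least as well. ∎

Relabel this arm as arm 2.

### 5.4 The Environment

Use the convex constraint
$$\mathcal D=\big\{\mu:\ \mu\ell_i\ge2\Delta\,\mu\ell_1+(1-2\Delta)\,\mu\ell_2+\Delta\ \text{ for all }i\ge3\big\}.$$
Its effective arms are 1 and 2, and its gap is at least $\Delta$.

The environment can compute $w$, $Y$ and $\Pi$ from the history. Call arm $i$ *active* in round $t$ if $w_i(t)\ge T^{-1/2}$. There are five phases.

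**Phase 1 (wait for an error).** Use $\ell^\circ$ until the first time $\sigma\le10^4n$ satisfying (4). Let $\mathcal G$ be the event that this time exists. Outside $\mathcal G$, use $\ell^\circ$ through round $T$.

**Phase 2 (gather the arms).** Arm 2 has loss 0. Arm 1 has loss 1 if it is active, and 0 otherwise. An arm $i\ge3$ has loss 1 if it is active and $Y_i(t-1)\le\rho$, and loss $3\Delta$ otherwise. Stop at the first time $t\ge\sigma$ at which one of the following holds.

- *Failure:* $Y_2(t)<g/2$ or $t=\sigma+9\cdot10^6n$. Go to Phase 5.
- *Success:* there is no failure, and either $\Pi(t)>\theta$ or at least $m$ arms $i\ge3$ have $Y_i(t)\le\rho$. Go to Phase 4 if $\Pi(t)>\theta$, and to Phase 3 otherwise.

**Phase 3 (hide a slightly better arm).** Draw $J$ uniformly from $m$ of those arms, and let $\xi=\frac14\sqrt{m/\kappa}\le\frac14$. Arms 1 and 2 behave as in Phase 2. Arms $i\ge3$ have independent Bernoulli losses, with mean $1/2-\xi$ for $J$ and mean $1/2$ for the rest. As soon as $\Pi(t)>\theta$, go to Phase 4. If this does not happen within $\kappa$ rounds, go to Phase 5.

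**Phase 4 (wait for the regularizer to grow).** Until time $10^8n$, arm 2 has loss 0 and arms $i\ge3$ have loss $3\Delta$. Arm 1 has loss $3\Delta$ if it is active, and 0 otherwise.

**Phase 5 (restore arm 1).** Use $(0,1,\dots,1)$ through round $T$.

The vectors in Phases 1 and 5 satisfy the constraint directly. In Phases 2–4, arm 2 has loss 0 and every arm $i\ge3$ has mean loss at least $3\Delta$, so the constraint holds again. By convexity, it still holds after averaging over the hidden $J$.

On $\mathcal G$, let $\tau\le T/100$ be the last round before Phase 5. Define
$$\Gamma=\mathbb E\big[\mathbb I_{\mathcal G}\,(S(\tau)-S(\sigma))\big].$$

### 5.5 The Potential Must Grow

**Lemma 5.** $\Gamma\ge\theta/80$.

*Proof.* Since $g\ge\theta$, we may assume $\Gamma\le g$.

*Step 1: Phase 2 succeeds with probability at least $1/5$.* In each of its rounds, $\Pi(t-1)\le\theta$ and $Y_2(t-1)>\rho$. An arm with loss below 1 is therefore inactive or has $Y_i(t-1)>\rho$. By Lemma 1(b), such arms have total weight at most $N/\sqrt T+\theta/\rho\le1/2$. So the player's conditional expected loss is at least $1/2$ per round.

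Lemma 1(d) for arm 2 shows that the player's total Phase 2 loss after a time $s\ge\sigma$ is at most $Y_2(s)+S(\tau)-S(\sigma)$. We apply this at two stopping times.

- Take $s=\sigma$. By (4) and Lemma 1(a), the expected length of Phase 2 is at most $2(32\cdot10^4n+B+\Gamma)$. So the time limit is reached with probability at most $0.08$.
- Take the first $s\ge\sigma$ with $Y_2(s)\le2g$. The expected number of Phase 2 rounds with $Y_2(t-1)\le2g$ is then at most $2(2g+\Gamma)\le6g$.

The estimate $\hat L_2$ is constant in Phase 2. Let $W$ be the sum of all Phase 2 increments of $\hat L_i$, for $i\ge3$, that land above $\hat L_2-g$. If $Y_2$ falls below $g/2$, then $Y_i\ge0$ forces $\hat L_i>\hat L_2-g/2$ for every $i$. By (4), in that case $W\ge Ng/6$.

An increment caused by a loss of 1 has size at most $\sqrt T$ and starts from $Y_i(t-1)\le\rho$. If it is counted in $W$, then $Y_2(t-1)\le\rho+g+\sqrt T\le2g$. In each round, fewer than $m$ arms $i\ge3$ have loss 1. Hence
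$$\mathbb EW\le6gm+3\Delta N\cdot9\cdot10^6n\le0.0061\,Ng.$$
So $Y_2$ falls below $g/2$ in Phase 2 with probability at most $0.04$. Success has probability at least $1/3-0.12>1/5$.

*Step 2: Phase 4 raises $S$ by at least $\theta/2$ in conditional expectation.* Suppose it is entered at time $s<10^7n$, and put $s'=10^8n$. Since $\beta(10^7n)\ge\Pi(s)>\theta$, the bounds (3) rule out the second alternative of Lemma 3(ii). Thus $\beta(s'+1)\ge2\beta(s+1)$.

Evaluating the objective of $F(s')$ at $v=w(s+1)$ gives
$$F(s')\ge F(s)+\Pi(s)-\langle v,\hat L(s')-\hat L(s)\rangle.$$
The inner product has conditional mean at most $3\Delta(s'-s)$.

Phase 3 lowers $Y_2$ by at most $\kappa$, so $Y_2(s)\ge g/4$. Phase 4 lowers it by at most $3\Delta T$, so $Y_2\ge g/5$ throughout. By Lemma 1(b), $w_2\le5B/g$. The player's expected loss in this phase is therefore at least
$$3\Delta\big(s'-s-\sqrt T-5TB/g\big).$$
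Adding the two estimates, the expected increase of $S$ is at least $\theta-\sqrt T-0.15\theta\ge\theta/2$.

*Step 3: Phase 3 raises $S$ or leads to Phase 4.* Condition on the history at the start of Phase 3. Let $q$ be the probability of entering Phase 4, and let $U_j$ count Phase 3 plays of arm $j$.

We use the change of measure of [ACFS02]. Write $\mathbb E_j$ for expectation given $J=j$, and $\mathbb E_0$ for the version with no biased arm. The stopping rule and the losses of arms 1 and 2 are functions of the player's observations. The KL divergence from the unbiased law of these observations to their law under $J=j$ is thus at most $4\xi^2\mathbb E_0U_j$. Pinsker's inequality gives
$$\mathbb E_jU_j\le\mathbb E_0U_j+\kappa\sqrt{2\xi^2\mathbb E_0U_j}.$$
Averaging over $j$ yields $\mathbb EU_J\le\kappa(1/m+1/\sqrt8)\le\kappa/2$.

The phase lasts at least $(1-q)\kappa$ rounds in expectation. Throughout it, $Y_2\ge g/4$ and so $w_2\le4\theta/g$. Arm 2 is therefore played at most $\theta$ times in expectation. Arm 1 is played while inactive at most $\sqrt T$ times in expectation. Every other play of an arm different from $J$ has mean loss at least $1/2$. Since $\xi\kappa=4\rho$,
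$$\mathbb E\sum_{\text{Phase 3}}\big(\ell_{I(t)}(t)-\ell_J(t)\big)\ge(2-4q)\rho-\sqrt T-\theta.$$

At the start of the phase, $Y_J\le\rho$. By Lemma 1(d), the left side is thus at most $\rho$ plus the expected increase of $S$. That increase is therefore at least $(3/4-4q)\rho$.

If $q\le1/8$, this is at least $2\theta$. If $q>1/8$, Step 2 contributes at least $\theta/16$. So, given success in Phase 2, the potential grows by at least $\theta/16$ in expectation. Step 1 and Lemma 1(c) complete the proof. ∎

### 5.6 Converting the Potential into Regret

**Lemma 6.** $\bar R(T)\ge\Gamma-10\sqrt T$.

*Proof.* We compare with arm 1. Phase 1 contributes nonnegative regret. In Phases 2–4, arm 1 has positive loss only when it is active. Hence
$$Z=\mathbb I_{\mathcal G}\sum_{\sigma<t\le\tau}\big(\hat\ell_1(t)-\ell_1(t)\big)$$
is a sum of martingale differences with $\mathbb EZ^2\le T^{3/2}$. Put $y=Y_1(\tau)$. By Lemma 1(d), Phases 2–4 contribute expected regret at least $\Gamma-\mathbb E[\mathbb I_{\mathcal G}y]$.

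Let $y'=\min\{y,T/16\}$. By (4) and Lemma 1(a), $y\le T/32+Z$. Therefore
$$\mathbb E[\mathbb I_{\mathcal G}(y-y')]\le\mathbb E(Z-T/32)_+\le8\,\mathbb EZ^2/T\le8\sqrt T.$$
It remains to show that Phase 5 contributes conditional expected regret at least $y'-2\sqrt T$.

Let $\alpha(t)$ count plays of arms other than 1 in rounds $(\tau,t]$. The Phase 5 regret is $\alpha(T)$. Lemma 1 gives, for $\tau\le t<T$,
$$Y_1(t)\ge y'-\alpha(t),\qquad w_1(t+1)\,Y_1(t)\le B\,h(w(t+1)).$$
This has two consequences.

- If $\alpha(t)<y'-2B$, then $w_1(t+1)<1/2$.
- If $\alpha(t)<y'-\sqrt T$, then $w_1(t+1)<1-\delta$. Otherwise we would have $Y_1(t)\le2B/N\le\sqrt T$.

Up to the horizon, the time for $\alpha$ to reach $y'-\sqrt T$ is thus stochastically dominated by a sum of independent geometric variables. At most $T/16+1$ of them have parameter $1/2$, and at most $2B$ have parameter $\delta$.

This sum has mean at most $T/4$ and variance at most $T/(4\delta)$. By Chebyshev's inequality, it exceeds $T/2$ with probability at most $4/(\delta T)$. The conditional mean of $\alpha(T)$ is therefore at least $y'-\sqrt T-1/(4\delta)\ge y'-2\sqrt T$. ∎

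**Proof of Theorem 1.** Lemmas 5 and 6, together with (3), give $\bar R(T)\ge\theta/160\gtrsim\sqrt{NT/A}$. Here $A\lesssim C\log(eC)$. The constraint has two effective arms and gap at least $\Delta\gtrsim C^{-3}$. ∎

### 5.7 Proof of Theorem 2

In this section take $h(w)=\sum_if(w_i)$ without normalizing, and define $F,Y,S$ as before. The function $f$ is concave, with $0\le f\le2$ and $f(0)=f(1)=0$. Also $0\le h\le4\sqrt N$. We still have $Y\ge0$ and the identity in Lemma 1(b). All weights are positive because $f'(0+)=\infty$, so $\bar R(T)\le\mathbb ES(T)$.

*Part (a).* This is the usual stability and penalty analysis, as in [ZS21]. Write $w=w(t)$ and $v=w(t+1)$, and put
$$d_i=\sqrt{v_i}-\sqrt{w_i},\qquad z_i=\hat\ell_i(t)-\ell_{I(t)}(t)\ge-1.$$
Optimality of $w$ and concavity of $f(r)-4\sqrt r$ give
$$S(t)-S(t-1)\le(\sqrt{t+1}-\sqrt t)\,h(v)+\sum_i\Big[(w_i-v_i)z_i-\frac{2\sqrt t\,d_i^2}{\sqrt{w_i}}\Big].$$
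Since $(w_i-v_i)z_i\le-2\sqrt{w_i}\,d_iz_i+d_i^2$, the $i$th bracket is at most $w_i^{3/2}z_i^2/\sqrt t$. The conditional mean of $z_i^2$ is at most $(1-w_i)/w_i$. So the sum has conditional mean at most $h(w)/(2\sqrt t)$. Using $S(0)=h(w(1))$, we obtain
$$\bar R(T)\le6\sqrt N+\frac32\sum_{t\le T}\frac{\mathbb Eh(w(t))}{\sqrt t}. \tag{5}$$
Part (a) follows from $h\le4\sqrt N$.

*Part (b).* We use the self-bounding argument of [WL18; ZS21]. Let $i^*$ be the effective arm. We have $f(r)\le5(1-r)$ and $f(r)\le(4+k)\sqrt r+1/(N\sqrt T)$. Hence
$$h(w)\le10k\sum_{i\ne i^*}\sqrt{w_i}+T^{-1/2}.$$
Moreover, $\bar R(T)\ge\Delta_0\sum_t\sum_{i\ne i^*}\mathbb Ew_i(t)$. By (5) and Cauchy–Schwarz,
$$\bar R(T)\le6\sqrt N+3+15k\sqrt{N\log(eT)\,\bar R(T)/\Delta_0}.$$
Solving this inequality gives (b).

*Part (c).* We first bound the weights from below. Suppose $w_j(s)<a_k^2\le N^{-2}$, and choose $l$ with $w_l(s)\ge1/N$. Moving mass from $l$ to $j$ cannot improve the objective, so the one-sided derivatives satisfy
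$$\frac{k+4}{2\sqrt{w_j(s)}}-5\le f'_+(w_j(s))\le f'_-(w_l(s))+\frac{\hat L_j(s-1)}{\sqrt s}.$$
By concavity, $f'_-(w_l(s))\le2N\le2/\sqrt{w_j(s)}$. Thus, in all cases,
$$\frac1{w_j(s)}\le\max\Big\{a_k^{-2},\ \frac4{k^2}\Big(\frac{\hat L_j(s-1)}{\sqrt s}+5\Big)^2\Big\}. \tag{6}$$

Next we show that the estimates are accurate. Put $M=N/\Delta_0$ and fix $t\ge t_0=(M/a_k)^2$. Let $s_0=\lfloor\Delta_0t/N^2\rfloor$, and consider the martingale
$$X_j(s)=\sum_{u\le s}\big(\hat\ell_j(u)-\mu_u\ell_j\big).$$
Since $\mathbb E|X_j(s_0)|\le2s_0$, we have $|X_j(s_0)|>\Delta_0t/8$ with probability at most $16/N^2$.

From time $s_0$ on, stop $X_j$ when $|X_j|$ first exceeds $\Delta_0t/4$. In rounds $s_0<s\le t$ up to that time, $\hat L_j(s-1)\le2t$. So (6) bounds the conditional variance of each increment by $t/M^2$. By Kolmogorov's maximal inequality, the stopped process moves more than $\Delta_0t/8$ from $X_j(s_0)$ with probability at most $64/N^2$.

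Thus, with probability at least $1-80/N$, all arms satisfy $|X_j(t)|\le\Delta_0t/4$. By convexity, the average of $\mu_1,\dots,\mu_t$ lies in $\mathcal D$. On this event, every ineffective arm therefore has
$$Y_i(t)\ge\hat L_i(t)-\min_j\hat L_j(t)\ge\Delta_0t/2.$$
By Lemma 1(b), these arms have total weight at most $12\sqrt N/(\Delta_0\sqrt t)$. This is at most $1/N$, because $a_k\le1/(Nk)$. It follows that $h(w(t+1))\le4\sqrt{N_0}+5$.

Outside the event, $h\le4\sqrt N$. Hence $\mathbb Eh(w(t+1))\lesssim\sqrt{N_0}$ for all $t\ge t_0$. Now (5) gives $\bar R(T)\lesssim\sqrt{Nt_0}+\sqrt{N_0T}$, and $Nt_0\le(k/a_k)^2\le T$. ∎

### 5.8 Proof of Corollary 1

Since $\mathcal R/\mathcal R^*\ge1$, we may assume that $N$ exceeds an absolute constant. Put $C=(cN/\log N)^{1/3}$, with $c$ from Theorem 1. Then $C\ge1$, $N\ge KC^2$ and $c/C^3\ge1/N$.

If either regret hypothesis of Theorem 1 fails, (1) gives $\mathcal R/\mathcal R^*\gtrsim C$ at that end of the spectrum. Otherwise, Theorem 1 gives $\mathcal R(T;2,1/N)\gtrsim C\sqrt T$ for some $T\in[T_0,T_0^2]$. For large $K'$, (2) gives $\mathcal R^*(T;2,1/N)\lesssim\sqrt T$.

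Since $T_0$ is arbitrary, one of the three settings has this ratio at infinitely many horizons. ∎

## 6. Summary

For fixed-regularizer FTRL with importance-weighted estimates, facing adaptive environments:

1. Optimality at both ends forces pseudo-regret $\Omega(\sqrt{NT})$ infinitely often, with two effective arms and a constant gap, once $N$ is large.
2. Every such algorithm misses the minimax regret somewhere by a factor $\Omega((N/\log N)^{1/3})$.
3. Conceding any unbounded factor at the stochastic end makes the optimal asymptotic rate attainable for all $N_0\ge2$.

We do not determine whether the exponent $1/3$ is best possible. The lower bounds make no claim about oblivious environments, restarts, data-dependent learning rates such as those of [ITH24], or other estimators such as the reduced-variance one of [ZS21].
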